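# Cycle Consistency Improves the Minimax Rate of Unpaired Cross-Domain Translation

Claude

*Autonomous unpublished manuscript*

## Abstract

Unpaired translation models such as CycleGAN learn a map between two domains together with a map back. We ask whether the existence of the way back makes the way forward easier to learn, and show that it does. Let the domains have dimensions $d\ge k\ge 8$, let the true generators be $s$-Hölder with $s\ge k/2+7$, and let the source distribution be arbitrary. Under cycle consistency, the number of samples needed for Wasserstein-1 error $\epsilon$ is $\epsilon^{-2k/3-(k+1-s)_+/(3s)}$, up to logarithms. Without it, the number is polynomially larger, and equals $\epsilon^{-2k/3-d/(3s)}$ up to logarithms when $d<2s$. The gap persists when $d=k$. Once $s\ge k+1$, learning an arbitrary cycle-consistent translator costs no more than choosing between two known maps, up to logarithms. The gain comes from the fact that a map close to the identity has no short periodic orbits other than fixed points.

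## 1 Introduction

In unpaired translation, one observes independent samples from two domains and seeks a generator that carries the first distribution to the second. CycleGAN (Zhu et al., 2017) and DiscoGAN (Kim et al., 2017) also train a generator in the opposite direction, and require the two to undo each other. One-sided methods dispense with the second generator (Benaim and Wolf, 2017).

Existing theory says little about what this requirement buys. It does not make the translator identifiable (Moriakov et al., 2020; Galanti et al., 2021). Chakraborty and Bartlett (2025) assume that two mutually inverse Hölder generators exist. When these are smooth enough, they bound the CycleGAN risk by $\tilde{\mathcal O}(n^{-1/d})$, where $d$ is the larger dimension. They also show that the cycle loss makes the round trip consistent in distribution. In their error bound, however, the cycle only contributes further terms to be controlled.

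We ask whether cycle consistency helps someone who wants only the forward generator. Our contributions are as follows.

- We find the minimax rate, up to logarithms, in the model of Chakraborty and Bartlett when $s\ge k/2+7$. The exponent has an elbow at $s=k+1$, beyond which the rate is $n^{-3/(2k)}$. This improves on their bound, and on the rate $n^{-1/k}$ for estimating either distribution.
- We prove that the minimax rate is polynomially slower when the backward generator is removed from the model, even in equal dimensions. To our knowledge, this is the first proof that cycle consistency lowers the minimax sample complexity of translation.
- We give an estimator that attains the faster rate. It combines an empirical cycle constraint with a discrepancy that sets aside heavy orbits of near-identity maps.

## 2 Background

### 2.1 Related Works

Chakrabarty and Das (2022) study cycle-consistent GANs under smooth densities. Sun et al. (2024) obtain the upper bound $n^{-\alpha/(2d+3)}$ when the optimal transport maps are $\alpha$-Hölder with $\alpha\in(1,2)$. Hütter and Rigollet (2021) give minimax rates for smooth optimal transport maps, and Pal et al. (2025) study Wasserstein alignment over a family of transformations. Balakrishnan (2026) shows that, for a known source, estimating any valid transport map is at least as hard as estimating the target. Our source is unknown, so that reduction does not apply.

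Our techniques draw on distribution testing. Testing equality of two distributions on $N$ points takes order $N^{2/3}$ samples (Batu et al., 2013; Chan et al., 2014). This gives the exponent $2k/3$ for Wasserstein testing (Do Ba et al., 2011). At error probability $e^{-t}$, the leading term becomes $N^{2/3}t^{1/3}$ (Diakonikolas et al., 2021), and our one-sided upper bound is what a union bound over that result suggests. From the same paper we take the use of a bounded-difference statistic whose variance is governed by coincidences.

Our lower-bound prior adapts those of Paninski (2008) and Diakonikolas and Kane (2016), and our mask plays the role of the latter's flattening step. The principle that a small Lipschitz constant forces long periods is due to Yorke (1969); see Busenberg et al. (1989) for maps. What is new is the use of this principle to reduce, and eventually remove, the cost of the union bound, together with matching lower bounds.

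### 2.2 Notations

We write $|\cdot|$ for the Euclidean norm, $\mathcal W_1$ for the Wasserstein-1 distance, and $F_\sharp\mu$ for a push-forward. The Hölder ball $\mathcal H^s(S_1,S_2,C)$ consists of the maps from $S_1$ to $S_2$ whose derivatives up to order $\lceil s\rceil-1$ are bounded by $C$, and whose derivatives of that order are $(s+1-\lceil s\rceil)$-Hölder with constant $C$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $d,k,s,C$ and the weight $\lambda$ below. The symbol $\precsim$ also hides a power of $\log n$.

### 2.3 An Overview of the Translation Problem

Let $\mathcal X=[0,1]^d$ and $\mathcal Y=[0,1]^k$, with $d\ge k$, carry distributions $\mu$ and $\nu$. For fixed $\lambda>0$, the CycleGAN risk of $F:\mathcal X\to\mathcal Y$ and $G:\mathcal Y\to\mathcal X$ is

$$
V(G,F)=\mathcal W_1(F_\sharp\mu,\nu)+\mathcal W_1(G_\sharp\nu,\mu)+\lambda\int|G(F(x))-x|\,d\mu+\lambda\int|F(G(y))-y|\,d\nu .
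$$

**A1.** *We observe $n$ i.i.d. samples from $\mu$ and, independently, $n$ i.i.d. samples from $\nu$.*

For a class $\mathcal P$ of pairs $(\mu,\nu)$, the minimax risk of forward translation is

$$
\mathfrak M_n(\mathcal P)=\inf_{\hat F}\sup_{(\mu,\nu)\in\mathcal P}\mathbb E\,\mathcal W_1(\hat F_\sharp\mu,\nu).
$$

The estimator may output any measurable map.

## 3 A Proof of Concept

The following heuristic explains the exponents. The proofs do not rely on it.

Divide $\mathcal Y$ into $N=\epsilon^{-k}$ cells, with $N\gg n$. Suppose that finding the translator requires $B$ local decisions, each between two candidate maps. If $\nu$ is rough at scale $\epsilon$, the correct candidate produces about $n^2/(NB)$ more coincidences between translated samples and target samples than the wrong one.

Heavier atoms can hide this signal if the two candidates differ by a permutation of them. Suppose the permutation has orbits of length $\ell$. An orbit of mass much larger than $1/n$ can be detected and set aside. Orbits of mass $1/n$ produce about $n/(B\ell)$ coincidences per decision, and hence noise of order $\sqrt{n/(B\ell)}$. The signal exceeds the noise when

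$$
n^3\gtrsim N^2B/\ell .
$$

Take $d=k$. A smooth map can be modified independently on $B=h^{-k}$ cubes of side $h\ge\epsilon^{1/s}$. If the map is two-to-one, its two sheets can exchange neighbouring atoms, so $\ell=2$. If it has a smooth inverse, the candidates differ by a map $\mathrm{id}+v$ with $\mathrm{Lip}(v)\lesssim h^{s-1}$, which forces $\ell\gtrsim h^{1-s}$. Then $B/\ell\lesssim h^{s-k-1}$, and fine scales cost nothing once $s\ge k+1$.

## 4 Theoretical Analyses

### 4.1 Assumptions and Main Result

Let $\mathcal F=\mathcal H^s(\mathcal X,\mathcal Y,C)$ and $\mathcal G=\mathcal H^s(\mathcal Y,\mathcal X,C)$, where $C$ exceeds a constant depending on $d,k,s$.

**A2 (Cycle-consistent model).** *There are $F^\star\in\mathcal F$ and $G^\star\in\mathcal G$ with $F^\star_\sharp\mu=\nu$ and $G^\star\circ F^\star=\mathrm{id}$, $\mu$-almost everywhere.*

**A2′ (One-sided model).** *There is $F^\star\in\mathcal F$ with $F^\star_\sharp\mu=\nu$.*

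A2 is equivalent to Assumption A2 of Chakraborty and Bartlett (2025), with both exponents equal to $s$. Let $\mathcal P_{\rm cyc}$ and $\mathcal P_{\rm one}$ be the classes of pairs satisfying A2 and A2′.

**Theorem 1 (Main Theorem).** *Let $d\ge k\ge8$ and $s\ge k/2+7$, and put $b=(k+1-s)_+/s$. Under A1, the following hold for all large $n$.*

*(a) In the cycle-consistent model,*

$$
n^{-\frac3{2k+b}}\ \lesssim\ \mathfrak M_n(\mathcal P_{\rm cyc})\ \le\ \inf_{\hat G,\hat F}\sup_{\mathcal P_{\rm cyc}}\mathbb E\,V(\hat G,\hat F)\ \precsim\ n^{-\frac3{2k+b}} .
$$

*(b) In the one-sided model,*

$$
\mathfrak M_n(\mathcal P_{\rm one})\ \gtrsim\ n^{-\frac3{2k+\min\{d/s,\,k\}}},
$$

*and this rate is attained up to logarithms if $d<2s$.*

### 4.2 Inference from the Main Result

**The value of the way back.** Since $b<k/s\le\min\{d/s,k\}$, the two rates differ polynomially throughout the range of the theorem. For $s\ge k+1$, the sample complexities are as follows, up to logarithms.

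| Model | Samples needed for error $\epsilon$ |
|---|---|
| Cycle-consistent, any $d\ge k$ | $\epsilon^{-2k/3}$ |
| One-sided, $d=k$ | $\epsilon^{-2k/3-k/(3s)}$ |
| One-sided, $d\ge sk$ | at least $\epsilon^{-k}$ |

When $d>k$, part of the gain arises because A2 confines $\mu$ to a $k$-dimensional set. When $d=k$ there is no such effect. The hard one-sided translators are then small perturbations of a translation on each of two slabs, so the gap already appears between one-to-one and two-to-one maps.

**Saturation.** For $s\ge k+1$, the lower bound in (a) uses only two fixed translators. The whole Hölder ball is therefore as easy to learn as a two-element class, up to logarithms. The threshold $k+1$ is sharp, because $b>0$ below it.

**Network sizes.** The optimal rate can be attained by ReLU generators.

**Corollary 2.** *Let $\epsilon=n^{-3/(2k+b)}$. The upper bound in Theorem 1(a) is attained by ReLU networks $\hat F$ and $\hat G$ of depth $O(\log n)$, with $O(\epsilon^{-d/s}\log n)$ and $O(\epsilon^{-k/s}\log n)$ weights respectively.*

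### 4.3 The Estimators

At the cost of a constant factor, assume that we have four independent batches $(X_i^{(j)},Y_i^{(j)})_{i\le n}$, $j=1,\dots,4$, each drawn from $\mu\otimes\nu$. Let $\epsilon$ be the rate in the relevant part of Theorem 1, and let $\mathcal R$ be the set of powers of two in $[\epsilon,1]$.

**The discrepancy.** Fix $r\in\mathcal R$ and put $K(z)=(1+|z|/r)^{-k-2}$. Let $\mathrm m_r$ be the multiple of Lebesgue measure on $\mathbb R^k$ for which $\int K\,d\mathrm m_r=1$. Define

$$
\langle u\rangle_A=\frac1n\int_Au\,d\mathrm m_r,\qquad p_F=nK*F_\sharp\mu,\qquad q=nK*\nu .
$$

We omit $A$ when $A=\mathbb R^k$. Thus $\langle p_F\rangle=\langle q\rangle=1$. For $\tau$ ranging over the powers of two in $[1/(12n),1/2]$, set

$$
\Delta_{j,\tau}(y)=\prod_{i\le n}\bigl(1-\tau K(y-F(X_i^{(j)}))\bigr)-\prod_{i\le n}\bigl(1-\tau K(y-Y_i^{(j)})\bigr),
$$

$$
\hat D_r(F;A)=\sum_\tau\tau^{-1}\langle\Delta_{1,\tau}\Delta_{2,\tau}\rangle_A .
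$$

For a fixed set $A$, the mean of this statistic is

$$
D_r(F;A)=\sum_\tau\tau^{-1}\Bigl\langle\bigl((1-\tau p_F/n)^n-(1-\tau q/n)^n\bigr)^2\Bigr\rangle_A ,
$$

which vanishes at $F^\star$. In the one-sided model, $\hat F$ minimizes $\max_{r\in\mathcal R}\hat D_r(F;\mathbb R^k)$ over $\mathcal F$.

**The mask.** In the cycle-consistent model, put $H=n^{1/7}$ and $\zeta=n\epsilon^k$. Choose $C'$ so that $\mathcal H^s(\mathcal Y,\mathbb R^k,C')$ contains every map $(F_1-F_2)\circ G_1\circ F_3\circ G_2$ with $F_i\in\mathcal F$ and $G_i\in\mathcal G$. Extend its members to $\mathbb R^k$ by composing with the nearest-point projection $\pi$ onto $\mathcal Y$.

For each integer $1\le\ell\le H$, consider the extended maps with Lipschitz constant at most $1/(4\ell)$. Let $\mathcal V_\ell$ be a maximal $(r/\ell)$-separated set of them in the supremum norm. Write $\hat q_j(y)=\sum_iK(y-Y_i^{(j)})$. For $v\in\mathcal V_\ell$ and $T=\mathrm{id}+v$, define

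$$
O=\sum_{i=0}^{\ell-1}q\circ T^i,\qquad \hat O=\sum_{i=0}^{\ell-1}\hat q_3\circ T^i,\qquad \omega_v=1\wedge\frac{|v|}r .
$$

We call $\{\hat O\ge1\}$ the *trail* of $(v,\ell)$. Start from $U=\emptyset$. While some trail $A$ satisfies $\langle\hat q_4\rangle_{A\setminus U}>1/H$, add it to $U$. The final set is the *mask* $U_r$.

The estimator $(\hat G,\hat F)$ minimizes

$$
\max_{r\in\mathcal R}\ \max\bigl\{H^3\hat D_r(F;\mathbb R^k),\ \zeta^{-1}\hat D_r(F;U_r^c)\bigr\}\tag{1}
$$

over $\mathcal G\times\mathcal F$, subject to zero empirical cycle loss: $G(F(X_i^{(3)}))=X_i^{(3)}$ for all $i$. The criterion is continuous. The feasible set is compact and almost surely contains $(G^\star,F^\star)$. Hence a measurable minimizer exists.

## 5 Proof Overview of the Main Result

We state the main lemmas here. They are combined in Appendix A and proved in Appendix B. The first converts the discrepancy into translation error. Write $\chi(p,q)=(p-q)^2/(1+p+q)$.

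**Lemma 3 (Comparison Inequality).** *For every $F$ and $A$, we have $\langle\chi(p_F,q)\rangle_A\le16D_r(F;A)$. For any measurable sets $A_r$ of finite measure,*

$$
\mathcal W_1(F_\sharp\mu,\nu)\lesssim\epsilon+\sum_{r\in\mathcal R}r\left[\sqrt{\Bigl(1+\frac{r^{-k}}n\Bigr)D_r(F;A_r^c)}+\sqrt{\Bigl(1+\frac{\mathrm m_r(A_r)}n\Bigr)D_r(F;A_r)}\right].
$$

### 5.1 Generalization Bound

Fix $r$ and $A$. A *kernel* is a function $\Gamma:\mathbb R^k\times\mathcal X\to[0,1]$ with $\int\Gamma(y,x)\,d\mathrm m_r(y)\le1$ for all $x$. Let $\Xi[\Gamma]$ be the statistic $\hat D_r$ computed with $\Gamma(y,x)$ in place of $K(y-F(x))$, minus its mean. We also write $\Xi_r(F;A)=\hat D_r(F;A)-D_r(F;A)$.

**Lemma 4.** *For every kernel, $\Xi[\Gamma]$ has sub-Gaussian norm $\precsim n^{-1/2}$. Suppose that two kernels satisfy $|\Gamma_0-\Gamma_1|\le\omega(y)(\Gamma_0+\Gamma_1)$, where $0\le\omega\le\theta$. Then $\Xi[\Gamma_0]-\Xi[\Gamma_1]$ has sub-Gaussian norm $\precsim\theta n^{-1/2}$. Moreover, put*

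$$
\bar p=q+n\int(\Gamma_0+\Gamma_1)(\cdot,x)\,d\mu(x),\qquad I=\langle\omega\,\bar p\,(\bar p\wedge1)\rangle_A .
$$

*Then for $t\ge1$, with probability at least $1-e^{-t}$,*

$$
|\Xi[\Gamma_0]-\Xi[\Gamma_1]|\precsim\sqrt{\theta It/n}+\theta t/n .
$$

**Lemma 5.** *Suppose that the $\delta$-entropy of $\mathcal F$ in $L^\infty(\mu)$ is $O(\delta^{-a})$, with $0<a<2$. For fixed $A$ and $\delta\in(0,1]$, with probability at least $1-n^{-2}$,*

$$
\sup_{F\in\mathcal F}|\Xi_r(F;A)|\precsim\frac{r^{-a/2}}{\sqrt n},\qquad
\sup_{\|F-F'\|_{L^\infty(\mu)}\le\delta}|\Xi_r(F;A)-\Xi_r(F';A)|\precsim\frac{\delta^{1-a/2}}{r\sqrt n}.
$$

These bounds suffice for the one-sided model.

### 5.2 The Gain from Cycle Consistency

Assume A2. The mask is small, yet it covers nearly all the mass that lies on heavy orbits.

**Lemma 6.** *Let $\Lambda$ be a large constant times $\log n$. Then $\mathrm m_r(U_r)\lesssim nH^2$. With probability $1-O(n^{-2})$, for all $\ell\le H$ and $v\in\mathcal V_\ell$,*

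$$
\langle q\rangle_{\{\omega_vO>\Lambda\}\setminus U_r}\precsim1/H .
$$

Let $L\ge1$ bound the Lipschitz constants in $\mathcal F$ and $\mathcal G$, and fix a polylogarithmic factor $\Lambda'$. Let $\mathcal F_r$ be the non-random set of $F\in\mathcal F$ such that, for some $G\in\mathcal G$,

$$
D_r(F;\mathbb R^k)\le\Lambda'H^{-3},\qquad \mu\{x:|G(F(x))-x|>\epsilon/L\}\le\Lambda'H/n .\tag{2}
$$

For $F,F'\in\mathcal F$, write $f=F\circ G^\star$ and $f'=F'\circ G^\star$. These maps lie in a fixed Hölder ball on $\mathcal Y$.

**Lemma 7.** *Condition on batches 3 and 4, and suppose that the conclusion of Lemma 6 holds. Let $F,F'\in\mathcal F_r$ satisfy $\|f-f'\|_\infty\le\delta$ and $\mathrm{Lip}(f-f')\le\kappa$. For $t\ge1$, with probability at least $1-2e^{-t}$,*

$$
|\Xi_r(F;U_r^c)-\Xi_r(F';U_r^c)|\precsim\sqrt{\Bigl(1\wedge\frac\delta r\Bigr)\Bigl(\kappa+\frac1H\Bigr)\frac tn}+\frac{H+t}n .
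$$

The factor $\kappa+1/H$ is what cycle consistency contributes. Two nearly valid, nearly invertible translators with close derivatives have nearly the same fluctuations, even when their values differ by much more than $r$.

### 5.3 Lower Bound

Both lower bounds follow from one statement.

**Lemma 8.** *Let $\ell$ be even and $N=BJ\ell$. For $\beta\le B$, $j\le J$ and $i\in\mathbb Z/\ell\mathbb Z$, let $x_{\beta,j,i}\in\mathcal X$ be distinct points and let $y_{\beta,j,i}\in\mathcal Y$ be $\epsilon$-separated points. Suppose that $\mathcal P$ contains*

$$
\Bigl(\sum w_{\beta,j,i}\,\delta_{x_{\beta,j,i}},\ \sum w_{\beta,j,i}\,\delta_{y_{\beta,j,i+u_\beta}}\Bigr)
$$

*for every probability vector $w$ and every $u\in\{0,1\}^B$. There is an absolute constant $c>0$ such that, if $n\ge1/c$, $n\ell\le cN$ and $n^3\ell\le cN^2B$, then $\mathfrak M_n(\mathcal P)\ge c\epsilon$.*

## 6 Conclusions

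For sufficiently smooth generators, cycle consistency lowers the minimax sample complexity of unpaired translation by a polynomial factor. Beyond smoothness $k+1$, it removes the polynomial cost of searching a nonparametric class.

The result is information-theoretic. Our estimator is not computationally efficient, and we do not claim that the usual CycleGAN objective attains its rate. We have not treated smoothness below $k/2+7$, sample sizes of different orders, or the model in which two smooth generators exist but are not mutually inverse. For $d\ge2s$, we give only a lower bound in the one-sided model.

## A Proofs from Section 4

The events used in the upper bounds fail with total probability $O(1/n)$. All losses are bounded, so the failures contribute $O(\epsilon)$ to the expected risk. The standard facts F1–F6 are stated in Appendix C.

### A.1 Upper Bound in Theorem 1(b)

Here $a=d/s<2$ and $n^3=\epsilon^{-2k-a}$. By F1, Lemma 5 applies. Comparing $\hat F$ with $F^\star$ gives, for every $r\in\mathcal R$,

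$$
D_r(\hat F;\mathbb R^k)\precsim\epsilon^{-a/2}n^{-1/2}=n\epsilon^k=\epsilon^{(k-a)/3}\le\epsilon^2 .
$$

Lemma 3 with $A_r=\emptyset$ now gives $\mathcal W_1(\hat F_\sharp\mu,\nu)\precsim\epsilon+\sum_rr(\epsilon/r)^{k/2}\lesssim\epsilon$. □

### A.2 Upper Bound in Theorem 1(a)

Put $a=k/s<2$. We have $n^3=\epsilon^{-2k-b}$, $s\ge11$ and $2s-k\ge14$. Therefore

$$
H\ge\epsilon^{-2k/21}\ge\max\{\epsilon^{-a},\epsilon^{-a/(2-a)}\},\qquad \zeta=\epsilon^{-b/2}n^{-1/2},\qquad 0\le b\le1 .\tag{3}
$$

Since $\mu=G^\star_\sharp\nu$, we have $\|F-F'\|_{L^\infty(\mu)}\le\|f-f'\|_\infty$. By F1, Lemma 5 applies with this $a$.

**Step 1: a first bound.** By Lemma 4, the criterion (1) is $\precsim1$ at $F^\star$, and hence at $\hat F$. Thus, for all $r$,

$$
\hat D_r(\hat F;\mathbb R^k)\precsim H^{-3},\qquad \hat D_r(\hat F;U_r^c)\precsim\zeta .\tag{4}
$$

Because $r^{-a/2}n^{-1/2}\le H^{-3}$, Lemma 5 gives $D_r(\hat F;\mathbb R^k)\precsim H^{-3}$.

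**Step 2: the cycle constraint generalizes.** The maps $G\circ F\circ G^\star-G^\star$ lie in a fixed Hölder ball on $\mathcal Y$. By F1 and (3), they have an $\epsilon/(3L)$-net of cardinality $e^{O(H)}$. For a net element $u$, let $A_u=\{|u|>\epsilon/(2L)\}$. With probability at least $1-n^{-2}$, every $A_u$ that contains none of the points $F^\star(X_i^{(3)})$ has $\nu(A_u)\lesssim H/n$.

Let $u$ be the net element closest to $\hat G\circ\hat F\circ G^\star-G^\star$. By the cycle constraint, $A_u$ contains none of these points. For almost every $x$ with $|\hat G(\hat F(x))-x|>\epsilon/L$, we have $F^\star(x)\in A_u$. So $(\hat G,\hat F)$ satisfies (2) for a suitable $\Lambda'$, and $\hat F\in\mathcal F_r$ for all $r$.

**Step 3: chaining.** Let $\delta_j=2^{-j}$. Apply F1 to the maps $f$ and to their derivatives. For $j\ge1$, this partitions $\mathcal F_r$ into $\exp(O(\delta_j^{-a}))$ classes, within each of which

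$$
\|f-f'\|_\infty\le\delta_j,\qquad \mathrm{Lip}(f-f')\le\delta_j^{1-1/s}.
$$

Choose a representative of each class. For $F\in\mathcal F_r$, let $F_j$ be its representative at level $j$, and let $F_0=F^\star$. Stop at the first level $j_*$ with $\delta_{j_*}\le\epsilon^{2/(2-a)}$. Then $j_*\lesssim\log n$.

There are $\exp(O(\delta_j^{-a}))$ possible pairs $(F_{j-1},F_j)$. Apply Lemma 7 to each, with $t$ a large multiple of $\delta_j^{-a}+\log n$. By (3), $t\lesssim H^2$. Writing $\delta=\delta_j$ and using $\delta^{1-1/s-a}\le\delta^{-b}$, we obtain, simultaneously for all pairs,

$$
|\Xi_r(F_j;U_r^c)-\Xi_r(F_{j-1};U_r^c)|\precsim\frac1{\sqrt n}\sqrt{\Bigl(1\wedge\frac\delta\epsilon\Bigr)\Bigl(\delta^{-b}+\frac{\delta^{-a}}H\Bigr)}+\frac{H^2}n .
$$

Since $0\le b\le1$, we have $(1\wedge\delta/\epsilon)\delta^{-b}\le\epsilon^{-b}$. On $[\delta_{j_*},1]$, the function $(1\wedge\delta/\epsilon)\delta^{-a}$ is largest at $\epsilon$ or at $\delta_{j_*}$. It is therefore $\lesssim\max\{\epsilon^{-a},\epsilon^{-a/(2-a)}\}\le H$. Each increment is thus $\precsim\zeta$.

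By Lemma 5, the remaining increment from $F_{j_*}$ to $F$ is $\precsim\epsilon/(r\sqrt n)\le\zeta$. Hence $\sup_{F\in\mathcal F_r}|\Xi_r(F;U_r^c)|\precsim\zeta$. Together with (4), this gives $D_r(\hat F;U_r^c)\precsim\zeta=n\epsilon^k$.

**Step 4: forward translation.** We apply Lemma 3. For $r>n^{-1/k}$, take $A_r=\emptyset$. The corresponding term is $\precsim H^{-3/2}\le\epsilon^{k/7}\le\epsilon$.

For $r\le n^{-1/k}$, take $A_r=U_r$. The first term is $\precsim r(\epsilon/r)^{k/2}\le\epsilon$. By Lemma 6 and Step 1, the second is

$$
\precsim n^{-1/k}H^{-1/2}\le\epsilon^{2/3+k/21}\le\epsilon .
$$

Thus $\mathcal W_1(\hat F_\sharp\mu,\nu)\precsim\epsilon$.

**Step 5: the other losses.** By Step 2, $c_1:=\int|\hat G(\hat F(x))-x|\,d\mu\precsim\epsilon+H/n\lesssim\epsilon$. Since both generators are $L$-Lipschitz,

$$
\mathcal W_1(\hat G_\sharp\nu,\mu)\le L\,\mathcal W_1(\hat F_\sharp\mu,\nu)+c_1,
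$$

$$
\int|\hat F(\hat G(y))-y|\,d\nu\le(1+L^2)\,\mathcal W_1(\hat F_\sharp\mu,\nu)+Lc_1 .
$$

Hence $V(\hat G,\hat F)\precsim\epsilon$. □

### A.3 Lower Bound in Theorem 1(a)

Let $\epsilon$ be small. If $s\ge k+1$, take $h=1/4$ and $\ell=2$. Otherwise take $h=(4\epsilon)^{1/s}$ and an even $\ell\in[h^{1-s},4h^{1-s}]$. In both cases $\ell\epsilon\le h$.

Place $B\asymp h^{-k}$ disjoint open balls of radius $2h$ in $\mathcal Y$, with centres $c_\beta$. In the first case $B=1$. Fix a smooth function $\varphi$ equal to 1 on $[0,1]$ and to 0 on $[3/2,\infty)$. On ball $\beta$, let $\Phi_u$ rotate the first two coordinates of $y-c_\beta$ by the angle

$$
2\pi u_\beta\,\varphi(|y-c_\beta|/h)/\ell ,
$$

and let $\Phi_u$ be the identity elsewhere. This preserves $|y-c_\beta|$, so the inverse is obtained by reversing the angles. Both maps differ from the identity by $O(h^{1-s}/\ell)=O(1)$ in Hölder norm. Hence $F^\star(x)=\Phi_u(x_1,\dots,x_k)$ and $G^\star=(\Phi_u^{-1},0)$ satisfy A2 for every $\mu$ supported on $\mathcal Y\times\{0\}$.

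In cylindrical coordinates about each $c_\beta$, take all points with:

- radius on an $\epsilon$-grid in $[h/4,h/2]$;
- each of the remaining $k-2$ coordinates on an $\epsilon$-grid in $[0,h/(2\sqrt k)]$;
- angle a multiple of $2\pi/m$, where $m=\ell\lfloor h/(\ell\epsilon)\rfloor$.

These $N\asymp\epsilon^{-k}$ points are $\epsilon$-separated and lie where $\varphi=1$. They split into orbits $(y_{\beta,j,i})_i$ of the rotation by $2\pi/\ell$. Put $x_{\beta,j,i}=(y_{\beta,j,i},0)$.

We have $N^2B/\ell\asymp\epsilon^{-2k-b}$. Take $\epsilon$ to be a small multiple of $n^{-3/(2k+b)}$. Then $n^3\ell\le cN^2B$, and $n\ell/N\lesssim\epsilon^{(k-b)/3-1}$ tends to zero. Lemma 8 gives the bound. □

### A.4 Lower Bound in Theorem 1(b)

Choose a smooth $\phi:[0,1]\to[1/8,7/8]$ with $\phi(t)=t+1/4$ on $[0,1/3]$ and $\phi(t)=t-5/12$ on $[2/3,1]$. Let $F_0(x)=(\phi(x_1),x_2,\dots,x_k)$. Let $h=\max\{\epsilon^{1/s},M\epsilon^{k/d}\}$ for a large constant $M$.

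Take a product grid of $B\asymp h^{-d}$ cubes of side $h$ inside $\{x_1<1/3\}$, separated by gaps of size $2h$. Each cube has a twin, its translate by $\frac23e_1$, with the same image under $F_0$. Each image is shared by $\asymp h^{k-d}$ cubes and contains $\asymp(h/\epsilon)^k$ disjoint pairs $\{y,y+\epsilon e_1\}\subset\epsilon\mathbb Z^k$. We can therefore assign to each cube $J\asymp h^d\epsilon^{-k}$ pairs in its image, with $J\ge1$ and no pair used twice.

For the $j$th pair of cube $\beta$, set $y_{\beta,j,0}=y$ and $y_{\beta,j,1}=y+\epsilon e_1$. Let $x_{\beta,j,0}$ be an $F_0$-preimage of the first point in the cube. Let $x_{\beta,j,1}$ be an $F_0$-preimage of the second point in the twin.

Take disjointly supported smooth bumps $\psi_\beta,\psi'_\beta$ at scale $h$, with values in $[0,1]$, equal to 1 on the cube and on its twin respectively. Put

$$
F^\star=F_0+\epsilon e_1\sum_\beta u_\beta(\psi_\beta-\psi'_\beta).
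$$

Since $\epsilon h^{-s}\le1$, this map belongs to $\mathcal F$. It sends $x_{\beta,j,i}$ to $y_{\beta,j,i+u_\beta}$, with $\ell=2$. Here $N\asymp\epsilon^{-k}$, $B\asymp\epsilon^{-\min\{d/s,k\}}$ and $B\le N$. Lemma 8 therefore applies when $\epsilon$ is a small multiple of the stated rate. □

### A.5 Proof of Corollary 2

Use F6 to approximate the estimators of Section 4.3 uniformly to accuracy $\epsilon$, and clip the outputs to the cubes. Call the resulting networks $F$ and $G$. Then

$$
\|G\circ F-\hat G\circ\hat F\|_\infty\le\|G-\hat G\|_\infty+L\|F-\hat F\|_\infty\lesssim\epsilon,
$$

and likewise for the other composition. Each term of $V$ changes by $O(\epsilon)$. □

## B Proofs from Section 5

We use two elementary properties of $K$. If $|z'-z|\le\vartheta(r+|z|)$, then the ratio $(r+|z'|)/(r+|z|)$ lies in $[1-\vartheta,1+\vartheta]$. Consequently,

$$
K(z')\ge(1+\vartheta)^{-k-2}K(z),\qquad |K(z)-K(z')|\lesssim(\vartheta\wedge1)\bigl(K(z)+K(z')\bigr).\tag{5}
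$$

### B.1 Proof of Lemma 3

Fix $y$ and write $p=p_F$. Since $p,q\le n$, one of the values of $\tau$ satisfies $1/4<\tau(1+p+q)\le1/2$. Between $p$ and $q$, the function $u\mapsto(1-\tau u/n)^n$ has slope at least $\tau/2$ in absolute value. The corresponding integrand in $D_r$ is at least $\tau(p-q)^2/4\ge\chi(p,q)/16$. This proves the first claim.

Let $\mathsf K$ be the probability density proportional to $(1+|z|)^{-k-2}$. For a function $u$, write $u_r=r^{-k}u(\cdot/r)$. The Fourier transform of $\mathsf K$ has no zero on some closed ball $S$ about the origin. Choose a Schwartz function $\phi$ with integral 1 and Fourier support in $S/2$, and put $\psi=\phi_{1/2}-\phi$. By F2, there is $w\in L^1$ with $\phi=\phi*w*\mathsf K$ and $\psi=\psi*w*\mathsf K$.

Let $g$ be 1-Lipschitz on $\mathbb R^k$ and bounded by $\sqrt k$. By telescoping, $g$ is uniformly within $O(\epsilon)$ of $g*\phi+\sum_{r\in\mathcal R}g*\psi_r$. Since $\int\psi=0$, we have $\|g*\psi_r*w_r\|_\infty\lesssim r$. Also $\|g*\phi*w\|_\infty\lesssim1$. Kantorovich duality gives

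$$
\mathcal W_1(F_\sharp\mu,\nu)\lesssim\epsilon+\sum_rr\,\|\mathsf K_r*(F_\sharp\mu-\nu)\|_{L^1}=\epsilon+\sum_rr\,\langle|p-q|\rangle .
$$

Let $\Omega$ be the $rn^{1/k}$-neighbourhood of $\mathcal Y$. Then $\langle p+q\rangle_{\Omega^c}\lesssim n^{-2/k}\le\epsilon$ and $\mathrm m_r(\Omega)\lesssim r^{-k}+n$. For any $A$, the Cauchy–Schwarz inequality gives

$$
\langle|p-q|\rangle_A^2\le\bigl(2+\mathrm m_r(A)/n\bigr)\langle\chi(p,q)\rangle_A .
$$

Applying this to $\Omega\setminus A_r$ and to $A_r$ completes the proof. □

### B.2 Proof of Lemma 4

There are $O(\log n)$ values of $\tau$, so it suffices to treat one. For a batch of pairs $\xi_i=(X_i,Y_i)$, put

$$
\bar\Gamma(y,\xi_i)=(\Gamma_0+\Gamma_1)(y,X_i)+K(y-Y_i),\qquad S=\sum_i\bar\Gamma(\cdot,\xi_i),
$$

so that $\mathbb ES=\bar p$. For $u\in[0,1]$, let $\Gamma_u=(1-u)\Gamma_0+u\Gamma_1$ and $\Pi^u=\prod_i(1-\tau\Gamma_u(\cdot,X_i))$. Let $\Delta^u$ be $\Pi^u$ minus the corresponding product over the $Y_i$. We claim that

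$$
|\Delta^u|\le S\wedge1,\qquad |\Delta^0-\Delta^1|=|\Pi^0-\Pi^1|\le4\omega\,(S\wedge1).\tag{6}
$$

All the products lie in $[(1-S)_+,1]$. This gives the first bound, and the second where $\omega>1/2$. Where $\omega\le1/2$, we have $\Gamma_0+\Gamma_1\le4\Gamma_u$, so

$$
|\partial_u\Pi^u|\le4\omega\sum_i\tau\Gamma_u(\cdot,X_i)\prod_{l\ne i}\bigl(1-\tau\Gamma_u(\cdot,X_l)\bigr).
$$

The sum is the probability of exactly one success in independent trials, and is at most $S\wedge1$. This proves (6).

Deleting $\xi_i$ changes $\Delta^0$ and $\Delta^1$ by $\tau e^0$ and $\tau e^1$, where $|e^0|,|e^1|\le\bar\Gamma(\cdot,\xi_i)$. Applying (6) to the remaining observations gives $|e^0-e^1|\le5\omega\bar\Gamma(\cdot,\xi_i)$.

Now fix functions $w^0,w^1,\varrho$ with $|w^0|\le\varrho\le1$ and $|w^0-w^1|\le4\omega\varrho$. Put

$$
\Psi=\tau^{-1}\langle\Delta^0w^0-\Delta^1w^1\rangle_A .
$$

Deleting $\xi_i$ changes $\Psi$ by at most $c(\xi_i)/n$, where

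$$
c(\xi)=9\int_A\omega\varrho\,\bar\Gamma(\cdot,\xi)\,d\mathrm m_r\le27\theta,\qquad \mathbb E\,c(\xi)=9\langle\omega\bar p\varrho\rangle_A .
$$

The Doob martingale of $\Psi$ therefore has increments $O(\theta/n)$ and conditional variances at most $\mathbb Ec^2/n^2$. By F3, with probability at least $1-2e^{-t}$,

$$
|\Psi-\mathbb E\Psi|\lesssim\sqrt{\theta\langle\omega\bar p\varrho\rangle_A\,t/n}+\theta t/n .\tag{7}
$$

We use (7) twice, with subscripts denoting batches. First apply it to batch 1, conditionally on batch 2, with $w^u=\Delta^u_2$ and $\varrho=S_2\wedge1$. Then apply it to batch 2, with $w^u=\mathbb E\Delta_1^u$ and $\varrho=\bar p\wedge1$. The second choice is admissible by (6) and Jensen's inequality, and it gives $\langle\omega\bar p\varrho\rangle_A=I$. For the first choice,

$$
\langle\omega\bar p(S_2\wedge1)\rangle_A\le I+\frac1n\sum_i\int_{A\cap\{\bar p\le1\}}\omega\bar p\,\bar\Gamma(\cdot,\xi_i^{(2)})\,d\mathrm m_r .
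$$

The summands are independent, lie in $[0,3\theta]$, and have mean at most $I$. By F3, the right side is $O(I+\theta t/n)$ with probability at least $1-2e^{-t}$. Adding the two deviations proves the last claim of the lemma.

The same deletion bounds show that, for each $\tau$, the difference of the two statistics has bounded differences $O(\theta/n)$ in all $2n$ pairs. A single statistic has bounded differences $O(1/n)$. The sub-Gaussian claims follow from F3. □

### B.3 Proof of Lemma 5

By (5) and Lemma 4, the increments of $\Xi_r(\cdot\,;A)$ have sub-Gaussian norm $\precsim\|F-F'\|_{L^\infty(\mu)}/(r\sqrt n)$. The second bound follows from F4. For the first, apply the single-kernel bound of Lemma 4 on an $r$-net, and then use the second bound with $\delta=r$. □

### B.4 Proof of Lemma 6

**Orbits.** Let $v\in\mathcal V_\ell$ and $T=\mathrm{id}+v$. Since $\mathrm{Lip}(v)\le1/(4\ell)$, the map $T$ is a bijection of $\mathbb R^k$, and $T^{-i}$ is $\frac43$-Lipschitz for $0\le i\le\ell$. Thus, for $u\ge0$,

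$$
\langle u\circ T^i\rangle\le(4/3)^k\langle u\rangle .\tag{8}
$$

Also $|v(Ty)-v(y)|\le|v(y)|/(4\ell)$. Iterating gives, for $i\le\ell$,

$$
|v(T^iy)-v(y)|\le(e^{1/4}-1)|v(y)|\le|v(y)|/3 .
$$

Each of the first $\ell$ steps of the orbit therefore advances by at least $\frac23|v(y)|$ in the direction of $v(y)$. This is the form of Yorke's principle that we need. Summing the tail of $K$ along that direction gives $\sum_{i<\ell}K(T^iy-z)\lesssim1+r/|v(y)|$. Hence, for all $y$ and $z$,

$$
\omega_v(y)\sum_{i<\ell}K(T^iy-z)\lesssim1 .\tag{9}
$$

**The mask nearly contains every trail.** By (8) and Markov's inequality, each trail has $\mathrm m_r$-measure $O(nH)$. Since $\langle\hat q_4\rangle=1$, at most $H$ trails are added. So $\mathrm m_r(U_r)\lesssim nH^2$.

By F1 and (3), the number of pairs $(v,\ell)$ is $\exp(O((H/\epsilon)^{k/s}))\le e^{O(H^3)}$. Given batch 3, there are thus $e^{O(H^4)}$ sets $S$ obtained by removing at most $H$ trails from a trail. For each, $\langle\hat q_4\rangle_S$ is an average of $n$ independent variables in $[0,1]$ with mean $\langle q\rangle_S$. By F3, with probability at least $1-n^{-2}$, all these sets satisfy $\langle q\rangle_S\le2\langle\hat q_4\rangle_S+O(H^4/n)$. The stopping rule then gives $\langle q\rangle_{A\setminus U_r}\lesssim1/H$ for every trail $A$.

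**Each trail nearly contains its heavy orbits.** Let $A$ be the trail of $(v,\ell)$, and let $Q=\{\omega_vO>\Lambda\}$. Outside $A$, both $\hat q_3$ and $\omega_v\hat O$ are less than 1. Hence

$$
\langle q\rangle_{Q\setminus A}\le e\,\langle qe^{-\hat q_3}\rangle_{\{q>\Lambda\}}+e\,\langle qe^{-\omega_v\hat O}\rangle_{Q\cap\{q\le\Lambda\}} .
$$

A sum $Z$ of independent variables in $[0,O(1)]$ satisfies $\mathbb Ee^{-Z}\le e^{-c\mathbb EZ}$ for a constant $c>0$. This applies to $\hat q_3(y)$ and, by (9), to $\omega_v(y)\hat O(y)$. Both terms above therefore have expectation $O(n^{-3})$.

The first term does not depend on $(v,\ell)$. By Markov's inequality, it is $O(1/n)$ with probability at least $1-n^{-2}$. By (8), the second term has bounded differences $O(\Lambda H/n)$. By F3 and a union bound, with probability at least $1-n^{-2}$ it is $O(\Lambda H\sqrt{H^3/n})=O(\Lambda/H)$ for all $(v,\ell)$. Since $Q\setminus U_r\subset(Q\setminus A)\cup(A\setminus U_r)$, the lemma follows. □

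### B.5 Proof of Lemma 7

Put $\theta=1\wedge\delta/r$. If $4L^2\kappa>1$, apply Lemma 4 with $\omega$ a constant multiple of $\theta$, and use $I\lesssim1\lesssim\kappa$. Otherwise put $\ell=\lfloor H\wedge(4L^2\kappa)^{-1}\rfloor$. Then $\ell\ge1$ and $1/\ell\lesssim\kappa+1/H$.

**Discarding the points where the cycle fails.** Let $G$ accompany $F$ in (2). Let $E$ be the set where $|G(F(x))-x|>\epsilon/L$ or $G^\star(F^\star(x))\ne x$. Then $\mu(E)\precsim H/n$. Define

$$
\Gamma_0(y,x)=K(y-F(x))\mathbf 1_{x\notin E},\qquad \Gamma_1(y,x)=K(y-F'(x))\mathbf 1_{x\notin E}.
$$

Setting the kernel to zero at one observation changes $\hat D_r$ by $O(\log n/n)$. The number of source observations of batches 1 and 2 that fall in $E$ has mean $\precsim H$, and is $\precsim H+t$ with probability at least $1-e^{-t}$. Passing to $\Gamma_0$ and $\Gamma_1$ therefore costs $\precsim(H+t)/n$.

By Lemma 4, it now suffices to find an admissible $\omega\lesssim\theta$ for which $I\precsim1/\ell$ on $A=U_r^c$.

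**The two translators differ by a near-identity map.** Put $g=F^\star\circ G\circ\pi$. The map $(f'-f)\circ g$ has Lipschitz constant at most $L^2\kappa\le1/(4\ell)$. It therefore lies within $r/\ell$ of some $v\in\mathcal V_\ell$.

For $x\notin E$ and $z=F^\star(x)$, we have $F'(x)-F(x)=(f'-f)(z)$ and $|g(F(x))-z|\le\epsilon\le r$. So, for every $y$,

$$
|v(y)-(F'(x)-F(x))|\le\frac r\ell+\kappa\bigl(L^2|y-F(x)|+r\bigr)\le\frac2\ell\bigl(r+|y-F(x)|\bigr).\tag{10}
$$

By (5) and (10), we may take $\omega$ to be a constant multiple of $\min\{\theta,\ \omega_v+1/\ell\}$. Let $T=\mathrm{id}+v$ and $\gamma=(1+2/\ell)^{-k-2}$. The same two displays give $\Gamma_1(Ty,x)\ge\gamma\,\Gamma_0(y,x)$. With $p_j=n\int\Gamma_j(\cdot,x)\,d\mu(x)$, it follows that

$$
p_1\circ T\ge\gamma p_0,\qquad\text{where }\gamma^\ell\ge e^{-2k-4}.\tag{11}
$$

**The target is nearly invariant.** Write $\tilde u=u\wedge1$. Splitting into cases according to whether $p\wedge q\ge1$ and whether $p\vee q\le2$ shows that $(\tilde p-\tilde q)^2\le4\chi(p,q)$. Let $e_j=|\tilde p_j-\tilde q|$. We have $\langle p_F-p_0\rangle=\langle p_{F'}-p_1\rangle=\mu(E)$, so Lemma 3 and (2) give $\langle e_j^2\rangle\precsim H^{-3}$.

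By (11), $\tilde q\circ T\ge\gamma\tilde q-e_0-e_1\circ T$. Iterating this and averaging over the first $\ell$ points of the orbit gives

$$
\tilde q\le C_1\Bigl(\frac O\ell+\eta\Bigr),\qquad \eta=\sum_{i<\ell}\bigl(e_0\circ T^i+e_1\circ T^{i+1}\bigr),\tag{12}
$$

with $C_1=e^{2k+4}$. By (8), $\langle\eta^2\rangle\precsim\ell^2H^{-3}\le1/H$.

**Bounding $I$.** Let $p=p_F\vee p_{F'}$, so that $\bar p\le2p+q$. If $p\le2q$, then $\bar p(\bar p\wedge1)\lesssim q\tilde q$. Otherwise $\bar p(\bar p\wedge1)\lesssim p\tilde p\lesssim\chi(p,q)$. By Lemma 3 and (2),

$$
I\precsim\langle\omega_vq\tilde q\rangle_{U_r^c}+1/\ell+H^{-3}.
$$

By Lemma 6, the set $\{\omega_vO>\Lambda\}$ contributes $\precsim1/H$ to the first term. Outside this set we have $\omega_vq\le\omega_vO\le\Lambda$, and hence $\omega_vq\le\Lambda\tilde q$. By (12), at each such point one of two cases holds:

- if $\tilde q\le2C_1O/\ell$, then $\omega_vq\tilde q\lesssim\Lambda q/\ell$;
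- if $\tilde q\le2C_1\eta$, then $\omega_vq\tilde q\le\Lambda\tilde q^2\lesssim\Lambda\eta^2$.

Integrating gives $I\precsim1/\ell+1/H\le2/\ell$. □

### B.6 Proof of Lemma 8

**The prior.** Put $\rho=2n\ell/N$, and take $c$ small enough that $\rho\le1/2$. Draw $u$ uniformly. Independently, make each orbit $(\beta,j)$ *heavy* with probability $\rho$ and *light* otherwise. A heavy orbit has weights $w_i=1/\ell$. A light orbit has weights $w_i=\rho(1+\sigma_i)/\ell$, where $\sigma$ is uniform among sign vectors with sum zero. The total weight $M$ satisfies $M\ge2n$ and $\mathbb EM\le4n$. The vector $w/M$ defines a pair $(\mu,\nu)\in\mathcal P$.

We observe independent Poisson counts of mean $w_{\beta,j,i}$ at $x_{\beta,j,i}$ and at $y_{\beta,j,i+u_\beta}$. For large $n$, both totals are at least $n$ with probability at least $0.999$. In that case, random subsamples of size $n$ are distributed as in A1. It therefore suffices to show that every estimator in the Poisson experiment, randomized or not, has loss $\gtrsim\epsilon$ with probability at least $0.004$.

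**The bits are hidden.** Given $u_\beta$, the counts of one orbit have law $P_{u_\beta}=\rho P_{\rm h}+(1-\rho)L_{u_\beta}$. The heavy law $P_{\rm h}$ does not depend on $u_\beta$. Hence

$$
\chi^2(P_1,P_0)\le\rho^{-1}\sum(L_1-L_0)^2/P_{\rm h},
$$

where the sum runs over count vectors. Product Poisson laws with mean vectors $\alpha,\alpha',m$ satisfy

$$
\sum\frac{P_\alpha P_{\alpha'}}{P_m}=\exp\Bigl(\sum_i\frac{(\alpha_i-m_i)(\alpha'_i-m_i)}{m_i}\Bigr).
$$

Let $\sigma'$ be an independent copy of $\sigma$, and put $R_j=\ell^{-1}\sum_i\sigma_i\sigma'_{i-j}$. Then

$$
\sum\frac{(L_1-L_0)^2}{P_{\rm h}}=2e^{2(1-\rho)^2}\,\mathbb E\bigl[e^{2\rho^2R_0}-e^{\rho^2(R_0+R_1)}\bigr]\le2e^2\bigl(e^{4\rho^4/\ell}-1\bigr).
$$

For the first exponential we used F5, since $\ell R_0/2$ is a sum of $\ell/2$ signs sampled without replacement. For the second we used Jensen's inequality.

Thus $\chi^2(P_1,P_0)\lesssim\rho^3/\ell$. Block $\beta$ has $J$ conditionally independent orbits, and $J\rho^3/\ell=8n^3\ell/(N^2B)\le8c$. The total variation distance $\vartheta$ between its two possible laws can therefore be made arbitrarily small by the choice of $c$. Since the blocks are independent,

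$$
\mathbb E\bigl|\mathbb P(u_\beta=1\mid\text{data})-\tfrac12\bigr|=\vartheta/2 .\tag{13}
$$

**Hidden bits force a loss.** For a target point $y$, let $S_y$ be the set of source points that $\hat F$ maps to distance less than $\epsilon/2$ from $y$. These sets are disjoint. Call $y$ *missed* if $\nu(\{y\})>0$ and $\mu(S_y)=0$. A missed point has mass at least $4n/(NM)$, and this mass must travel at least $\epsilon/2$.

Call $y$ *eligible* if $|S_y|\le1$ and no count, in either domain, was observed in the orbit of $y$ or in the orbit of a point of $S_y$. At most $N/2$ points have $|S_y|\ge2$. The expected number of orbits with an observation is at most $8n$. So the expected number of eligible points is at least $N/2-8\rho N$.

Given the data and $u$, the orbits are independent. An orbit with no observation is light with probability at least $1-\rho$. Its sign vector is then still uniform, because all light patterns have the same total weight.

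Let $y=y_{\beta,j,i}$ be eligible. For at least one value of $u_\beta$, the point $x_{\beta,j,i-u_\beta}$ is not in $S_y$. Given that value, $y$ is missed whenever the orbits involved are light, this point has sign $+1$, and the point of $S_y$, if any, has sign $-1$. This has probability at least $(1-\rho)^2/4\ge1/16$, whether or not the two points share an orbit.

By (13), the expected number of missed points is at least

$$
\frac1{16}\Bigl(\frac N4-4\rho N-\frac{\vartheta N}2\Bigr)\ge\frac N{100}
$$

when $c$ is small. So at least $N/200$ points are missed with probability at least $0.005$. By Markov's inequality, $M\le4000n$ with probability at least $0.999$. When both events occur, $\mathcal W_1(\hat F_\sharp\mu,\nu)\gtrsim\epsilon$. □

## C Supporting Results from the Literature

**F1** (Kolmogorov and Tikhomirov, 1961). A ball of $s$-Hölder maps on $[0,1]^m$ has $\delta$-entropy $O(\delta^{-m/s})$ in the supremum norm.

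**F2** (Wiener's lemma; see Reiter and Stegeman, 2000). If $u\in L^1(\mathbb R^k)$ and its Fourier transform $\hat u$ has no zero on a compact set, then some $w\in L^1(\mathbb R^k)$ satisfies $\hat w\hat u=1$ on that set.

**F3** (Freedman, 1975; Hoeffding, 1963). Suppose a martingale has increments bounded by $M$ and conditional variances summing to at most $\sigma^2$. With probability at least $1-2e^{-t}$, it ends within $O(\sigma\sqrt t+Mt)$ of its initial value. A function of $n$ independent variables with bounded differences $M$ has centred sub-Gaussian norm $O(M\sqrt n)$.

**F4** (van der Vaart and Wellner, 1996, Theorem 2.2.4). Suppose a separable process has increments of sub-Gaussian norm at most $M\varrho(\cdot,\cdot)$, and its index set has $\delta$-entropy $O(\delta^{-a})$ in $\varrho$, with $0<a<2$. For $\delta\le1$, the supremum of its increments over pairs at distance at most $\delta$ has sub-Gaussian norm $O(M\delta^{1-a/2})$.

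**F5** (Hoeffding, 1963, Theorem 4). A sum $Z$ of $m$ signs drawn without replacement from a balanced population satisfies $\mathbb Ee^{tZ}\le e^{mt^2/2}$.

**F6** (Yarotsky, 2017; Chakraborty and Bartlett, 2025, Lemma 12). Every function in a ball of $s$-Hölder functions on $[0,1]^m$ is uniformly within $\epsilon$ of a ReLU network of depth $O(\log(1/\epsilon))$ with $O(\epsilon^{-m/s}\log(1/\epsilon))$ weights.
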